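# Wasserstein Distance between Partially Identified Populations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributionally robust prediction of treatment effects places a Wasserstein ball around a joint distribution of potential outcomes that no experiment identifies. We ask how far apart two such distributions can be when only their marginals are known. The Fréchet–Hoeffding copulas, which bound the robust predictor, need not be the farthest pair, and the largest distance is NP-hard to compute. It nevertheless obeys a simple inequality. The squared 2-Wasserstein diameter of a Fréchet class is at most the width of the identified interval for the variance of the treatment effect, and equality can hold for every such interval. We extend the inequality to populations with different marginals. For concordance-ordered distributions, the squared distance is at most the difference between their effect variances. We also give a closed form that determines the diameter within a factor of two, and we characterize the smallest radius that is guaranteed to reach the target. Only finite second moments are required.

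## 1 Introduction

Carrying an experimental finding to a new population requires a judgment about how different the two populations are. Distributionally robust methods express that judgment as one number, the radius of a neighborhood around the source distribution. The number is usually chosen by looking at the distance between populations that have already been observed, such as two sites or two subgroups.

Xu and Yang (2025) take this approach to predicting individual treatment effects. Their Wasserstein ball is centered at the joint distribution of the two potential outcomes. An experiment reveals only the marginals, so every member of the Fréchet class is a possible center. They show that the robust predictor depends on the center only through the variance of the treatment effect, which lies between the sharp bounds $V_o$ and $V_p$ given by the Fréchet–Hoeffding copulas. To calibrate the radius, they combine the distances between the marginals of two subgroups, and they note that the result is a lower bound on the distance between the joint distributions.

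This paper studies the other end of that range. The distance between two populations is itself partially identified, and it can be large even when their experiments give identical results. How large can it be? Is the answer again given by the Fréchet–Hoeffding copulas, or at least controlled by $V_o$ and $V_p$?

The Fréchet–Hoeffding copulas do give the answer when treatment preserves ranks in one of the populations. In general they do not. Two distributions with the same marginals and the same effect variance can be farther apart than the comonotone and countermonotone ones. Finding the farthest pair is NP-hard.

Our main result is that the variance bounds still control the distance. Let $W$ be the 2-Wasserstein distance, let $\delta_L$ be the lower bound computed from the marginals, and let tildes refer to the target. Whatever the copulas of the source $P$ and the target $Q$,

$$
\delta_L^2\;\le\; W^2(P,Q)\;\le\;\delta_L^2+\sqrt{(V_p-V_o)(\tilde V_p-\tilde V_o)}. \tag{1}
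$$

In particular, the squared diameter of the Fréchet class is at most $V_p-V_o$. No smaller function of $(V_o,V_p)$ has this property.

Two further results complement (1). If two members of the class are ordered by concordance, their squared distance is at most the difference between their effect variances, again with the best constant. Moreover, the whole class lies in a ball around one point-identified distribution, whose explicit radius is within a factor of two of the diameter.

Section 2 sets up the problem. Section 3 studies the identified set of the distance, and Section 4 gives the bounds. Section 5 turns to the choice of radius, Section 6 revisits a job training example, and Section 7 concludes. Proofs are in the appendix.

### 1.1 Related Literature

Our work connects three strands of literature. The first concerns partial identification and robustness with unknown copulas. Heckman, Smith, and Clements (1997) and Fan and Park (2010) bound features of the treatment effect distribution using the marginals. Fan, Park, and Xu (2025) add Wasserstein uncertainty about the marginals, and Xu and Yang (2025) derive the predictor that motivates this paper. Our parameter is the distance itself, which involves two unknown copulas. Its minimum is classical: it is attained when the two distributions share a copula (Cuesta-Albertos, Rüschendorf, and Tuero-Díaz, 1993).

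The second strand maximizes a Wasserstein distance over couplings in order to normalize a measure of dependence (Mordant and Segers, 2022). Schrott (2026) finds the couplings farthest from the standard Gaussian, and Ansari (2026) finds the copulas farthest from independence. Catalano and Lavenant (2025, Theorem 12) find the largest distance from complete dependence under symmetry assumptions; see Catalano, Lavenant, Lijoi, and Prünster (2024) for Lévy measures. Our Proposition 3.2 is a result of the latter kind for arbitrary marginals. In these papers one of the two distributions is fixed. We are not aware of earlier work on the case in which both vary.

The third strand compares the Wasserstein distance with other discrepancies. The closest result is the sharp inequality $W^2\le 4Z_2$ for the Zolotarev distance, due to Rio (2009) on the line and to Bołbotowski and Bouchitté (2025) in any dimension. Here $Z_2$ is the largest difference in expectation over functions with 1-Lipschitz gradient. For bivariate laws with common marginals, integration by parts bounds $Z_2$ by the $L^1$ distance between the distribution functions. This yields our diameter bound and our bound for ordered copulas with constant 2. We obtain the optimal constant 1 in both, and (1) also allows different marginals. Bounds on the distance to an optimal transport plan in terms of excess cost are known in higher dimensions under regularity conditions (Li and Nochetto, 2021; Gallouët, Mérigot, and Thibert, 2022). Theorem 4.2 gives a sharp bound on the line without such conditions.

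## 2 Setup

Let $P$ be the distribution of $(Y(1),Y(0))$ in the source population and $Q$ its counterpart in the target. We use the same symbols $P_1,P_0,Q_1,Q_0$ for the marginals and their distribution functions. They are treated as known, as they are when a radius is calibrated on two randomized sites or subgroups.

**Assumption 1.** *The four marginals have finite second moments.*

This is the only assumption we maintain. Outcomes may be continuous, discrete, or mixed.

The Fréchet class $\mathcal C(P_1,P_0)$ consists of all joint distributions with marginals $P_1$ and $P_0$. For two members, write $P'\preceq P$ if the distribution function of $P'$ is everywhere at most that of $P$. This is the concordance order. With $U$ uniform on $(0,1)$, its largest and smallest elements are

$$
P^+=\text{law of }\big(P_1^{-1}(U),P_0^{-1}(U)\big),\qquad P^-=\text{law of }\big(P_1^{-1}(U),P_0^{-1}(1-U)\big).
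$$

Let $V^P=\mathrm{Var}_P(Y(1)-Y(0))$, $V_o=V^{P^+}$, and $V_p=V^{P^-}$. Define $Q^\pm$, $\tilde V_o$, and $\tilde V_p$ in the same way for the target.

We use the Euclidean norm, as Xu and Yang (2025) recommend, so that

$$
W^2(P,Q)=\min\big\{\mathbb E\|X-\tilde X\|^2: X\sim P,\ \tilde X\sim Q\big\}.
$$

With this norm, a ball of radius $\delta$, and average effect $\tau^*$ in the source, their predictor minimizes

$$
\Big\{\sqrt{V+(\tau^*-\tau)^2}+\delta\sqrt{2+\tau^2}\Big\}^2 \tag{2}
$$

over $\tau$, where $V$ is the effect variance at the center. The choices $V=V_p$, $V^P$, and $V_o$ give the pessimistic predictor $\tau_p$, the predictor $\tau^{\mathrm{DR}}$ based on the true copula, and the optimistic predictor $\tau_o$. Expression (2) bounds the mean squared prediction error in the target provided that $Q$ lies in the ball. Their ball also has an auxiliary weight coordinate, which adds no distance when the target's weight equals one.

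Our parameters of interest are

$$
\delta_U=\sup_{P\in\mathcal C(P_1,P_0),\ Q\in\mathcal C(Q_1,Q_0)}W(P,Q),
\qquad
d=\sup_{P,P'\in\mathcal C(P_1,P_0)}W(P,P').
$$

The diameter $d$ is the value of $\delta_U$ when the two populations are observationally equivalent. The benchmark of Xu and Yang (2025, Section 5.1) is

$$
\delta_L=\big\{W^2(P_1,Q_1)+W^2(P_0,Q_0)\big\}^{1/2}.
$$

## 3 Identification

We begin with some consequences of standard facts.

**Proposition 3.1.** *The identified set of $W(P,Q)$ is $[\delta_L,\delta_U]$. Every $Q\in\mathcal C(Q_1,Q_0)$ is at distance exactly $\delta_L$ from the set $\mathcal C(P_1,P_0)$. Moreover, $|\delta_U-d|\le\delta_L$, and $\delta_U$ and $d$ are $W$-continuous in the marginals.*

The existing benchmark is thus the sharp lower bound. The upper bound is harder because it maximizes the value of a transport problem.

### 3.1 Rank-Preserving Treatment Effect

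Suppose that treatment preserves ranks in the target, so that $Q=Q^+$. A homogeneous effect is the leading example.

**Proposition 3.2.** *If $P'\preceq P$, then $W(P,Q^+)\le W(P',Q^+)$. Hence the identified set of $W(P,Q^+)$ is $[\delta_L,\,W(P^-,Q^+)]$.*

In this case the extreme copulas deliver both endpoints, just as they do for the predictor.

### 3.2 Unrestricted Treatment Effect

By Proposition 3.2 and its mirror image, $P^+$ and $P^-$ are each a farthest point from the other within $\mathcal C(P_1,P_0)$. This does not make them the farthest pair.

**Proposition 3.3.** *Let $Y(0)$ be Bernoulli$(1/2)$, and let $Y(1)$ take the values $1,\dots,n$ with probabilities $p_1,\dots,p_n$. Then $d\le1$, with equality if and only if some subset of the $p_i$ sums to $1/2$. Consequently:*

*(1) Computing $d^2$ for finitely supported marginals with rational data is NP-hard.*

*(2) For $(p_1,p_2,p_3)=(1/4,1/2,1/4)$, we have $d=1$ but $W(P^+,P^-)=1/\sqrt2$.*

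In part (2), one of the two farthest populations has $Y(0)=1$ exactly when $Y(1)$ is extreme. The other has $Y(0)=1$ exactly when $Y(1)$ is in the middle. The potential outcomes are uncorrelated in both, so the two populations have the same effect variance and the same robust predictor. By continuity, the gap between $d$ and $W(P^+,P^-)$ survives a slight smoothing of the marginals.

## 4 Bounds on the Distance

### 4.1 Arbitrary Copulas

For a distribution function $F$, let $\rho_F(u)=|F^{-1}(1-u)-F^{-1}(u)|$ be its interquantile range. Expanding the product gives

$$
V_p-V_o=\int_0^1\rho_{P_1}(u)\rho_{P_0}(u)\,du. \tag{3}
$$

The analogous quantity for two populations is

$$
B=\int_0^1\sqrt{\rho_{P_1}(u)\,\rho_{P_0}(u)\,\rho_{Q_1}(u)\,\rho_{Q_0}(u)}\;du .
$$

**Theorem 4.1.** *For all $P\in\mathcal C(P_1,P_0)$ and $Q\in\mathcal C(Q_1,Q_0)$,*

$$
W^2(P,Q)\le\delta_L^2+B\le\delta_L^2+\sqrt{(V_p-V_o)(\tilde V_p-\tilde V_o)}. \tag{4}
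$$

*Moreover,*

$$
\tfrac12\big(\sqrt{V_p}-\sqrt{V_o}\big)^2\le W^2(P^+,P^-)\le d^2\le V_p-V_o. \tag{5}
$$

*For any numbers $0\le v<v'$ and $\lambda\ge0$, there are marginals with $V_o=\tilde V_o=v$, $V_p=\tilde V_p=v'$, and $\delta_L=\lambda$ for which $d^2=v'-v$ and $\delta_U^2=\lambda^2+v'-v$.*

The width $V_p-V_o$ was defined from a single moment, yet it bounds the distance between entire joint distributions. It does so even for pairs that this moment cannot tell apart. The pair in Proposition 3.3(2) has equal effect variances and attains $d^2=V_p-V_o=1$.

The proof counts rank reversals. A transport plan costs more than $\delta_L^2$ only because it reverses the ranks of some pairs of units in one of the arms. An optimal plan never reverses the same pair in both arms. We locate the reversals on the graph of the gradient of a convex potential and show that the two arms must share the same tail probability. Convexity then bounds the relevant area of the graph.

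**Remark 4.1.** Let $\sigma_j$ and $\tilde\sigma_j$ be the marginal standard deviations. Matching ranks in one arm and applying the Cauchy–Schwarz inequality in the other gives the elementary bound

$$
\delta_U^2\le\delta_L^2+4\min(\sigma_1\tilde\sigma_1,\ \sigma_0\tilde\sigma_0). \tag{6}
$$

This implies (1) with the Neyman variance bounds, whose width is $4\sigma_1\sigma_0$, in place of the sharp ones. Neither (4) nor (6) dominates the other, but the gain from (4) can be arbitrarily large. Let $Y(0)$ be Bernoulli$(1/2)$, and let $Y(1)$ equal $p^{-1/2}$ with small probability $p$ and zero otherwise. Then (6) gives $d^2\le1$, whereas (5) gives $d^2\le2\sqrt p$.

### 4.2 Ordered Copulas

For ordered pairs, the width of the identified interval can be replaced by the actual difference in variances.

**Theorem 4.2.** *If $P,P'\in\mathcal C(P_1,P_0)$ and $P'\preceq P$, then*

$$
W^2(P,P')\le V^{P'}-V^P .
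$$

*In particular, every $P\in\mathcal C(P_1,P_0)$ satisfies*

$$
W^2(P,P^+)\le V^P-V_o,\qquad W^2(P,P^-)\le V_p-V^P. \tag{7}
$$

*For any $0\le v<v'$, there are marginals with $(V_o,V_p)=(v,v')$ for which equality holds for all such pairs.*

A belief that effects are not very heterogeneous therefore restricts the whole joint distribution. If $V^P\le\bar V$, the true center lies within $\sqrt{\bar V-V_o}$ of the identified distribution $P^+$.

The first inequality in (7) is also a stability result for optimal transport on the line. Its right side equals $\mathbb E_P[(Y(1)-Y(0))^2]-W^2(P_1,P_0)$. Any coupling whose quadratic cost is within $\varepsilon$ of the optimum is thus within distance $\sqrt\varepsilon$ of the optimal coupling.

**Remark 4.2.** By Hoeffding's covariance formula, Theorem 4.2 says that $W^2(P,P')\le2\iint|F_P-F_{P'}|$ for ordered pairs, where $F_P$ is the joint distribution function. If this held for all pairs, it would imply the upper bound in (5). It does not. Let $P$ be uniform on $\{(4,3),(-4,0),(0,-3)\}$ and $P'$ uniform on $\{(4,0),(0,3),(-4,-3)\}$. Checking the six matchings gives $W^2=50/3$, while $2\iint|F_P-F_{P'}|=16$. The two theorems need separate proofs.

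### 4.3 Approximation of the Diameter

Theorem 4.1 is the best bound that uses only $(V_o,V_p)$, but it can be loose for particular marginals. The next result has the right order for all marginals. Let $m_j$ be any median of $P_j$, let $h(y)=\min(|y_1-m_1|,|y_0-m_0|)$, and define

$$
\Gamma=\mathbb E_{P^+}[h^2]+\mathbb E_{P^-}[h^2].
$$

**Theorem 4.3.** *There is a distribution $R$ on the two lines $\{h=0\}$, constructed from the marginals alone, such that $W^2(P,R)\le\Gamma$ for all $P\in\mathcal C(P_1,P_0)$. Moreover,*

$$
\sqrt\Gamma\le W(P^+,P^-)\le d\le2\sqrt\Gamma,
$$

*and both $d=\sqrt\Gamma>0$ and $d=2\sqrt\Gamma>0$ occur.*

So although the extreme copulas need not attain the diameter, they always attain at least half of it.

## 5 Choice of Radius

Call a radius *valid* for a predictor if its ambiguity set contains the target for every pair $(P,Q)$ compatible with the marginals. For $\tau_p$, the ambiguity set is the union of the balls around all members of $\mathcal C(P_1,P_0)$. For $\tau_o$ it is the ball around $P^+$, and for $\tau^{\mathrm{DR}}$ it is the ball around $P$.

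**Proposition 5.1.** *The smallest valid radius is $\delta_L$ for $\tau_p$, $W(P^+,Q^-)$ for $\tau_o$, and $\delta_U$ for $\tau^{\mathrm{DR}}$. The radii $\sqrt{\delta_L^2+B}$ and $\delta_L+2\sqrt\Gamma$ are valid for all three.*

The marginal benchmark is exactly right for the pessimistic predictor, because that predictor already guards against every copula. The other two predictors generally need a larger radius for the target to be covered.

Both $\delta_L$ and $B$ are integrals of quantile functions, so they can be estimated by sorting the four samples. They are $W$-continuous in the marginals, as shown for $B$ in Appendix B, and empirical distributions converge in $W$ almost surely under Assumption 1. With random sampling and random assignment, the plug-in estimator of $\sqrt{\delta_L^2+B}$ is therefore strongly consistent.

## 6 Empirical Illustration

Xu and Yang (2025) study a synthetic population based on the National Supported Work program. With earnings in thousands of dollars, they report $V_o=1.15$, $V_p=86.38$, and $V^P=45.76$. Their benchmark radius is $1.154$, or 0.23 standard deviations. Their pessimistic prediction falls to the average program cost at 0.92 standard deviations, or about $4.6$.

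Substituting these values in (5) gives $5.81\le d\le9.24$. Here (6) is slightly tighter: their Neyman bounds, 1.05 and 98.47, give $d\le8.90$. Two sites with identical experimental results can thus be five times as far apart as the benchmark. For a target whose marginals are at the benchmark distance, Proposition 3.1 gives $\delta_U\ge4.65$, which is about the breakdown radius. Theorem 4.2 places the true joint distribution within $6.68$ of the optimistic center.

Their robustness finding concerns $\tau_p$, so Proposition 5.1 supports the comparison they make. The same benchmark would not ensure that the ball around the true distribution reaches the target.

## 7 Conclusion

The Wasserstein distance between two experimental populations is partially identified. Its upper endpoint need not be attained at the Fréchet–Hoeffding copulas and is hard to compute. It is nonetheless bounded, with the best possible constant, by the variance bounds that are already used for robust prediction.

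We have not determined the smallest $C$ such that $d\le C\,W(P^+,P^-)$ for all marginals. Proposition 3.3 and Theorem 4.3 show that $\sqrt2\le C\le2$, and (5) shows that $\sqrt2$ suffices when $V_o=0$. Our arguments also rely on two treatment arms and the Euclidean norm. Other norms and multivalued treatments are left open.

## References

Ansari, J. (2026). Copulas farthest from independence in quadratic Wasserstein distance. arXiv:2609.23940.

Bołbotowski, K., and G. Bouchitté (2025). Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$. arXiv:2511.00232.

Catalano, M., and H. Lavenant (2025). Measures of dependence based on Wasserstein distances. arXiv:2510.06034.

Catalano, M., H. Lavenant, A. Lijoi, and I. Prünster (2024). A Wasserstein index of dependence for random measures. *Journal of the American Statistical Association* 119.

Cuesta-Albertos, J. A., L. Rüschendorf, and A. Tuero-Díaz (1993). Optimal coupling of multivariate distributions and stochastic processes. *Journal of Multivariate Analysis* 46.

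Evans, L. C., and R. F. Gariepy (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

Fan, Y., H. Park, and G. Xu (2025). Quantifying distributional model risk in marginal problems via optimal transport. *Mathematics of Operations Research*.

Fan, Y., and S. S. Park (2010). Sharp bounds on the distribution of treatment effects and their statistical inference. *Econometric Theory* 26.

Gallouët, A., Q. Mérigot, and B. Thibert (2022). Strong c-concavity and stability in optimal transport. arXiv:2207.11042.

Heckman, J. J., J. Smith, and N. Clements (1997). Making the most out of programme evaluations and social experiments. *Review of Economic Studies* 64.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum.

Li, W., and R. H. Nochetto (2021). Quantitative stability and error estimates for optimal transport plans. *IMA Journal of Numerical Analysis* 41.

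Mordant, G., and J. Segers (2022). Measuring dependence between random vectors via optimal transport. *Journal of Multivariate Analysis* 189.

Rio, E. (2009). Upper bounds for minimal distances in the central limit theorem. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 45.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Schrott, S. (2026). Couplings farthest from the independent Gaussian. arXiv:2609.10467.

Strassen, V. (1965). The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36.

Tchen, A. H. (1980). Inequalities for distributions with given marginals. *Annals of Probability* 8.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26.

Villani, C. (2003). *Topics in Optimal Transportation*. American Mathematical Society.

Xu, R., and X. Yang (2025). Distributionally robust treatment effect. arXiv:2512.12781.

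## Appendix A. Proof of the Identification Results

Points of $\mathbb R^2$ are written $x=(x_1,x_0)$. Both appendices use the following standard facts for laws with finite second moments.

* **(F1)** On the line, $W^2(F,G)=\int_0^1(F^{-1}-G^{-1})^2du$. Hoeffding's formula states that the covariance of two variables is the integral over $\mathbb R^2$ of their joint distribution function minus the product of the marginal ones.
* **(F2)** If $P'\preceq P$, then $\mathbb E_{P'}K\le\mathbb E_PK$ for every continuous supermodular $K$ of at most quadratic growth (Tchen, 1980).
* **(F3)** An optimal coupling exists, and its support lies in the graph of the subdifferential of a proper lower semicontinuous convex function. For finitely supported laws, that function can be taken to be a maximum of finitely many affine functions (Villani, 2003, Chapter 2).
* **(F4)** If $\Phi:\mathbb R^2\to\mathbb R^2$ is $C^1$ and $g\ge0$ is Borel, then $\int g\,|\det D\Phi|\,dz=\int\sum_{z\in\Phi^{-1}(w)}g(z)\,dw$. This is the area formula (Evans and Gariepy, 1992, Section 3.3).
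* **(F5)** Let $S$ be a closed relation between two Polish spaces. Laws $R$ and $P$ have a coupling concentrated on $S$ if $R(F)\le P(\{x:(z,x)\in S\text{ for some }z\in F\})$ for every closed $F$ (Strassen, 1965).

**Proof of Proposition 3.1:**

Any coupling of $P$ and $Q$ couples each pair of marginals, so $W(P,Q)\ge\delta_L$. By Sklar's theorem, $Q$ is the law of $(Q_1^{-1}(U_1),Q_0^{-1}(U_0))$ for some uniform variables $U_1,U_0$. By (F1), the law of $(P_1^{-1}(U_1),P_0^{-1}(U_0))$ is at distance $\delta_L$ from $Q$.

The same holds with the populations interchanged, so the Hausdorff distance between the two classes is $\delta_L$. The triangle inequality now gives $|\delta_U-d|\le\delta_L$ and the continuity claims. Each class is $W$-compact and is connected through mixtures. Hence the identified set is a compact interval. ∎

**Proof of Proposition 3.2:**

By approximating the quantile functions, we may assume that $Q^+$ has masses $q_i$ at finitely many points $y^1\le\dots\le y^n$, ordered coordinatewise. Kantorovich duality gives

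$$
\max_{X\sim P,\ \tilde X\sim Q^+}\mathbb E\langle X,\tilde X\rangle=\inf_{\psi\in\mathbb R^n}\Big\{\mathbb E_PK_\psi+\sum_iq_i\psi_i\Big\},\qquad K_\psi(x)=\max_i\{\langle x,y^i\rangle-\psi_i\}.
$$

Each $K_\psi$ is supermodular, by the argument of Topkis (1978). Indeed, let the maxima at $x$ and $x'$ be attained at indices $i\le k$. Then

$$
K_\psi(x\wedge x')+K_\psi(x\vee x')-K_\psi(x)-K_\psi(x')\ge\langle x-x\wedge x',\,y^k-y^i\rangle\ge0 .
$$

By (F2), the maximal inner product for $P'$ is at most that for $P$. Since $\mathbb E_P\|X\|^2=\mathbb E_{P'}\|X\|^2$, the first claim follows. The second follows from $P^-\preceq P\preceq P^+$, the equality $W(P^+,Q^+)=\delta_L$, and connectedness. ∎

**Proof of Proposition 3.3:**

A member of the class is described by the numbers $a_i=P(Y(1)=i,Y(0)=1)\in[0,p_i]$, subject to $\sum_ia_i=1/2$. For two members,

$$
W^2(P,P')=\sum_i|a_i-a_i'|. \tag{A.1}
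$$

The right side is the cost of a coupling that holds $Y(1)$ fixed. It is also the total variation distance, which is a lower bound because distinct support points are at least one unit apart.

The sum is at most $\sum_ip_i=1$. Equality requires $\{a_i,a_i'\}=\{0,p_i\}$ for every $i$, which is feasible exactly when a subset of the $p_i$ sums to $1/2$. Deciding this is the NP-complete Partition problem (Karp, 1972), which proves (1).

For (2), $P^+$ and $P^-$ correspond to $(0,\frac14,\frac14)$ and $(\frac14,\frac14,0)$, at squared distance $1/2$. The vectors $(\frac14,0,\frac14)$ and $(0,\frac12,0)$ are at squared distance 1. ∎

**Proof of Proposition 5.1:**

The claim for $\tau_p$ is the second statement of Proposition 3.1. The claim for $\tau_o$ is Proposition 3.2 with the populations interchanged, and the claim for $\tau^{\mathrm{DR}}$ is the definition of $\delta_U$. The last statement follows from Theorems 4.1 and 4.3 and $\delta_U\le\delta_L+d$. ∎

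## Appendix B. Proof of the Bounds

The following lemma contains the main argument. Like the proof of Schrott (2026), it combines an integral formula from geometric measure theory with positive semidefiniteness of a Hessian. Here there is no Gaussian reference measure, and the key estimate is combinatorial.

**Lemma B.1.** *Let $\varphi:\mathbb R^2\to\mathbb R$ be convex and $C^2$. Let $X$ take finitely many values, and set $\tilde X=\nabla\varphi(X)$. If $X$ has marginals $P_1,P_0$ and $\tilde X$ has marginals $Q_1,Q_0$, then*

$$
\mathbb E\|X-\tilde X\|^2\le\delta_L^2+B. \tag{B.1}
$$

*Proof.* **Step 1. The excess cost.** For $j\in\{1,0\}$, define

$$
\begin{aligned}
k_j(t,t')&=\min\{P_j(t),Q_j(t')\}-\mathbb P(X_j\le t,\tilde X_j\le t')\\
&=\min\big\{\mathbb P(X_j\le t,\tilde X_j>t'),\ \mathbb P(X_j>t,\tilde X_j\le t')\big\}.
\end{aligned}
$$

Applying Hoeffding's formula to $(X_j,\tilde X_j)$ and to the comonotone coupling of $P_j$ and $Q_j$ gives

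$$
\mathbb E\|X-\tilde X\|^2-\delta_L^2=2\iint(k_1+k_0)\,dt\,dt'. \tag{B.2}
$$

**Step 2. Signatures.** For $z\in\mathbb R^2$, consider the random binary string

$$
S_z=\Big(\mathbf 1\{X_1>z_1\},\ \mathbf 1\{\tilde X_1>\partial_1\varphi(z)\},\ \mathbf 1\{X_0>z_0\},\ \mathbf 1\{\tilde X_0>\partial_0\varphi(z)\}\Big).
$$

For a string $s$ with digitwise complement $\bar s$, let $\nu_z(s)=\min\{\mathbb P(S_z=s),\mathbb P(S_z=\bar s)\}$. Define the Borel functions

$$
g_1(z)=\nu_z(0100)+\nu_z(0111),\qquad g_0(z)=\nu_z(0001)+\nu_z(1101).
$$

These four strings and their complements are eight distinct strings. Fix a digit position and a value in $\{0,1\}$. Each complementary pair has exactly one member with that value in that position. Hence $g_1(z)+g_0(z)$ is at most the probability that this digit of $S_z$ takes this value. Writing $\ell_F=\min(F,1-F)$, we obtain

$$
g_1(z)+g_0(z)\le\ell(z):=\min_{j}\ \min\big\{\ell_{P_j}(z_j),\ \ell_{Q_j}(\partial_j\varphi(z))\big\}. \tag{B.3}
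$$

**Step 3. Locating the reversals.** Fix $t$ outside the support of $X_1$ and $t'$ outside the support of $\tilde X_1$. Let $Z=\{z:z_1=t,\ \partial_1\varphi(z)=t'\}$. We claim that

$$
k_1(t,t')\le\sum_{z\in Z}g_1(z). \tag{B.4}
$$

Take support points $x$ and $x'$ of $X$, with images $\tilde x$ and $\tilde x'$, such that

$$
x_1<t<x_1',\qquad \tilde x_1>t'>\tilde x_1'.
$$

Since $\partial_1\varphi$ is nondecreasing in its first argument,

$$
\partial_1\varphi(t,x_0)\ge\tilde x_1>t'>\tilde x_1'\ge\partial_1\varphi(t,x_0').
$$

By the intermediate value theorem, there is $z\in Z$ with $z_0$ strictly between $x_0$ and $x_0'$. Monotonicity of $\nabla\varphi$ gives

$$
(x_0-z_0)\big(\tilde x_0-\partial_0\varphi(z)\big)\ge-(x_1-t)(\tilde x_1-t')>0,
$$

and the same holds for $x'$. The signature of $x$ at $z$ is therefore $0100$ or $0111$. Because $x_0$ and $x_0'$ lie on opposite sides of $z_0$, the signature of $x'$ is its complement.

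By the second expression for $k_1$, there is a measure of total mass $k_1(t,t')$ on such pairs $(x,x')$ whose two marginals are each dominated by the law of $X$. Assign to every pair one point $z$ as above. The pairs assigned to $z$ whose first member has signature $s$ have total mass at most $\mathbb P(S_z=s)$, and also at most $\mathbb P(S_z=\bar s)$. Summing over $s\in\{0100,0111\}$ and over $z$ proves (B.4).

The map $z\mapsto(z_1,\partial_1\varphi(z))$ has Jacobian determinant $\partial_{10}\varphi$. Since (B.4) holds for almost every $(t,t')$, (F4) yields $\iint k_1\le\int g_1|\partial_{10}\varphi|\,dz$. Interchanging the arms yields $\iint k_0\le\int g_0|\partial_{10}\varphi|\,dz$, with the same Jacobian because the Hessian is symmetric. By (B.3),

$$
\iint(k_1+k_0)\le\int\ell\,|\partial_{10}\varphi|\,dz=\int_0^{1/2}\!\!\int_{\{\ell>u\}}|\partial_{10}\varphi|\,dz\,du. \tag{B.5}
$$

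**Step 4. The area bound.** Fix $u\in(0,1/2)$. The sets $I_j=\{\ell_{P_j}>u\}$ and $J_j=\{\ell_{Q_j}>u\}$ are intervals with lengths $|I_j|\le\rho_{P_j}(u)$ and $|J_j|\le\rho_{Q_j}(u)$. On $\{\ell>u\}$ we have $z_j\in I_j$ and $\partial_j\varphi(z)\in J_j$ for both $j$. For fixed $z_0$, the function $\partial_1\varphi(\cdot,z_0)$ is nondecreasing and $C^1$, so

$$
\int_{\{\ell>u\}}\partial_{11}\varphi\,dz\le\int_{I_0}\int_{\mathbb R}\mathbf 1\{\partial_1\varphi\in J_1\}\,\partial_{11}\varphi\,dz_1\,dz_0\le|I_0||J_1|.
$$

Likewise, $\int_{\{\ell>u\}}\partial_{00}\varphi\,dz\le|I_1||J_0|$. Convexity gives $|\partial_{10}\varphi|\le\sqrt{\partial_{11}\varphi\,\partial_{00}\varphi}$. By the Cauchy–Schwarz inequality,

$$
\int_{\{\ell>u\}}|\partial_{10}\varphi|\,dz\le\sqrt{\rho_{P_1}(u)\rho_{P_0}(u)\rho_{Q_1}(u)\rho_{Q_0}(u)} .
$$

The right side integrates to $B/2$ over $(0,1/2)$. Combining this with (B.2) and (B.5) proves the lemma. ∎

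**Proof of Theorem 4.1:**

**(i) Continuity.** Both sides of (B.1) are continuous under $L^2$ convergence of $(X,\tilde X)$. Indeed, by (F1) the four quantile functions then converge in $L^2(0,1)$, which handles $\delta_L$. Since $|\sqrt a-\sqrt b|^4\le|a-b|^2$, the square roots of the four ranges converge in $L^4$. Their product converges in $L^1$ by Hölder's inequality, so $B$ converges.

**(ii) Approximation.** Let $(X,\tilde X)$ be an optimal coupling of $P$ and $Q$. By (F3), its support lies in the graph of $\partial\psi$ for a proper lower semicontinuous convex $\psi$. It is an $L^2$ limit of simple random vectors with values in that support, so by (i) we may assume that it takes finitely many values.

The Moreau envelope $\psi_\varepsilon(x)=\inf_v\{\psi(v)+\|x-v\|^2/(2\varepsilon)\}$ is convex, has a $1/\varepsilon$-Lipschitz gradient, and satisfies $\nabla\psi_\varepsilon(X+\varepsilon\tilde X)=\tilde X$. Convolve it with a smooth probability density supported in the ball of radius $\varepsilon^2$. The result $\varphi_\varepsilon$ is smooth and convex, and $\|\nabla\varphi_\varepsilon-\nabla\psi_\varepsilon\|\le\varepsilon$ everywhere.

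Lemma B.1 applies to $\big(X+\varepsilon\tilde X,\ \nabla\varphi_\varepsilon(X+\varepsilon\tilde X)\big)$, which converges to $(X,\tilde X)$ as $\varepsilon\to0$. This proves the first inequality in (4). The second follows from (3) and the Cauchy–Schwarz inequality.

**(iii) The diameter.** Taking equal marginals in (4) gives the upper bound in (5). For the lower bound, any coupling of $P^+$ and $P^-$ satisfies

$$
\mathbb E\|X-\tilde X\|^2\ge\tfrac12\,\mathbb E\big[\big((X_1-X_0)-(\tilde X_1-\tilde X_0)\big)^2\big]\ge\tfrac12\big(\sqrt{V_p}-\sqrt{V_o}\big)^2.
$$

**(iv) Sharpness.** In Proposition 3.3, take $n=2$ and $p_2=p\in(0,1/2]$. The class is indexed by $a_2\in[0,p]$ and is totally ordered by concordance. By (A.1),

$$
W^2(P,P')=2|a_2-a_2'|=|V^P-V^{P'}|. \tag{B.6}
$$

Here $V_o=\frac14-p^2$ and $V_p=V_o+2p$, so $V_o/V_p$ takes every value in $[0,1)$. Rescaling both outcomes by a common factor gives $(V_o,V_p)=(v,v')$ and $d^2=v'-v$. Now let the target marginals be the source marginals translated by a vector of length $\lambda$. Then $\delta_L=\lambda$, and every squared distance increases by $\lambda^2$. ∎

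**Proof of Theorem 4.2:**

Apply to each coordinate of both laws a nondecreasing rounding map with finite range. This preserves the equality of marginals and the order $\preceq$, and the rounded laws can be made to converge in $W$. We may therefore assume finite supports.

Let $(X,\tilde X)$ be an optimal coupling of $P$ and $P'$. By (F3), $\tilde X\in\partial\varphi(X)$ for a finite convex function $\varphi$. Use the orthonormal coordinates $s=(x_1+x_0)/\sqrt2$ and $r=(x_1-x_0)/\sqrt2$, and choose $M$ with $|r|\le M$ on the support of $P$. Following the usual passage from convex functions to saddle functions (Rockafellar, 1970, Section 33), define

$$
K(s,r)=\min_{|v|\le M}\{\varphi(s,v)-rv\}.
$$

This function is continuous, convex in $s$, and concave in $r$. Its mollifications share these properties, so they satisfy $\partial_1\partial_0K=\frac12(\partial_{ss}K-\partial_{rr}K)\ge0$. Hence $K$ is supermodular in $(x_1,x_0)$, and (F2) gives $\mathbb EK(X)\ge\mathbb EK(\tilde X)$.

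Let $x=(s,r)$ and $\tilde x=(\tilde s,\tilde r)$ be a matched pair. Choosing $v=r$ gives $K(x)\le\varphi(x)-r^2$. The subgradient inequality $\varphi(\tilde s,v)\ge\varphi(x)+\tilde s(\tilde s-s)+\tilde r(v-r)$ gives $K(\tilde x)\ge\varphi(x)+\tilde s^2-s\tilde s-r\tilde r$. Subtracting, and using $s^2-r^2=2x_1x_0$,

$$
K(x)-K(\tilde x)\le s\tilde s+r\tilde r-r^2-\tilde s^2=x_1x_0-\tilde x_1\tilde x_0-\tfrac12\|x-\tilde x\|^2 .
$$

Taking expectations yields

$$
W^2(P,P')\le2\,\mathbb E[X_1X_0-\tilde X_1\tilde X_0]=V^{P'}-V^P.
$$

The inequalities in (7) follow from $P^-\preceq P\preceq P^+$. Sharpness follows from (B.6) and rescaling. ∎

**Proof of Theorem 4.3:**

Translate so that $m_1=m_0=0$. Then $h$ is the distance to the coordinate axes.

**Step 1. Lower bound.** The law $P^+$ is concentrated on $\{x_1x_0\ge0\}$, and $P^-$ on $\{x_1x_0\le0\}$. A segment from a point $x$ in the first set to a point $x'$ in the second meets the axes. Thus $\|x-x'\|^2\ge h(x)^2+h(x')^2$, and $W^2(P^+,P^-)\ge\Gamma$.

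**Step 2. A tail inequality.** Let $e$ range over the four unit vectors $\pm e_1,\pm e_0$. Put $N_e=\{|x_1|\le|x_0|\}$ for $e=\pm e_1$ and $N_e=\{|x_1|>|x_0|\}$ for $e=\pm e_0$. Let $\mu=P^++P^-$. For $r\in(0,\infty]$ and $P\in\mathcal C(P_1,P_0)$, define

$$
H_e(r)=\{x:\langle x,e\rangle>r\},\qquad A_e(r)=P(H_e(r)),\qquad \kappa_e(r)=\mu(H_e(r)\cap N_e).
$$

The functions $A_e$ and $\kappa_e$ depend only on the marginals, and $\sum_e\int_0^\infty2r\,\kappa_e(r)\,dr=\Gamma$.

Fix thresholds $r_e\in(0,\infty]$, and write $a_e=A_e(r_e)$ and $b_j=a_{e_j}+a_{-e_j}$. Consider the four sets $H_e(r_e)\cap H_{e'}(r_{e'})$ with $e=\pm e_1$ and $e'=\pm e_0$. They are disjoint, and each has mass $\min(a_e,a_{e'})$ under one of $P^+$ and $P^-$. Every point in them is counted in $\sum_e\kappa_e(r_e)$. Therefore

$$
\sum_e\kappa_e(r_e)\ge\sum_{e=\pm e_1}\ \sum_{e'=\pm e_0}\min(a_e,a_{e'})\ge\min(b_1,b_0).
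$$

It follows that $\sum_e(A_e-\kappa_e)(r_e)\le\max(b_1,b_0)\le P\big(\bigcup_eH_e(r_e)\big)$.

Let $T_e(r)=\sup_{r\le r'\le\infty}(A_e-\kappa_e)(r')$. This function is nonincreasing and satisfies $\max(A_e-\kappa_e,0)\le T_e\le A_e$. Taking suprema in the preceding inequality gives

$$
\sum_eT_e(r_e)\le P\Big(\bigcup_eH_e(r_e)\Big). \tag{B.7}
$$

**Step 3. The center.** Let $R$ give mass $T_e(r+)$ to $\{te:t>r\}$ for each $e$ and $r>0$, and place the remaining mass at the origin. By (B.7), $R$ is a probability distribution.

Apply (F5) to the closed relation $\langle x,z\rangle\ge\|z\|^2$, with $z$ on the axes. If a closed set $F$ contains the origin, every $x$ is related to a point of $F$. Otherwise, let $t_e\in(0,\infty]$ be the smallest $t>0$ with $te\in F$, with $t_e=\infty$ if there is none. The points related to $F$ form the set $\bigcup_e\{\langle x,e\rangle\ge t_e\}$. Letting $r_e\uparrow t_e$ in (B.7) shows that this set has $P$-mass at least $R(F)$.

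There is thus a coupling $X\sim P$, $Z\sim R$ with $\langle X,Z\rangle\ge\|Z\|^2$. For this coupling,

$$
\mathbb E\|X-Z\|^2\le\mathbb E\|X\|^2-\mathbb E\|Z\|^2=\sum_e\int_0^\infty2r\,(A_e-T_e)(r)\,dr\le\Gamma .
$$

The triangle inequality gives $d\le2\sqrt\Gamma$.

**Step 4. Sharpness.** In Proposition 3.3(2), the medians $(m_1,m_0)=(2,\frac12)$ give $\Gamma=\frac14$, while $d=1$. For the other extreme, let $Y(1)$ be Bernoulli$(p)$ with $0<p<\frac12$, let $Y(0)=\pm1$ with equal probability, and take $m_1=m_0=0$. Then $\Gamma=2p$. Any coupling that holds $Y(0)$ fixed costs at most $2p$, so $d^2=\Gamma$. ∎
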